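# Markov networks that survive noise: when is quasi-pseudolikelihood consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi-pseudolikelihood scoring QPL1 learns the graph of a binary Markov network from noisy observations. Heikkilä showed that it fails on a path of three nodes at almost every noise level. We ask on which networks it succeeds. These are the networks whose graph is unchanged by independent flips of the variables.

At any fixed noise level, the only connected triangle-free networks of this kind are a node, an edge and a family of frustrated four-cycles. A stationary binary Markov field of finite range has no finite range after the flips, unless its variables are independent. For Ising models with a large sparse component, QPL1 succeeds at fewer noise levels than the maximum degree.

Nevertheless, there are arbitrarily large connected networks of bounded degree on which QPL1 is consistent at every noise level. They can be built on any graph by replacing each node of degree at most $2^r$ with a clique of $2r$ variables. For trees this threshold is exact, because $2r$ noisy bits can separate at most $2^r$ parts of such a network.

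**Keywords:** Markov networks, hidden Markov random fields, structure learning, pseudo-likelihood, consistency

# Chapter 1: Introduction

A Markov network (MN) encodes conditional independencies, and these tend to disappear when the conditioning variables are observed with error. Heikkilä [3] met this problem when studying QPL1, a scoring due to Dikmen that replaces the counts in the marginal pseudo-likelihood [10] by fuzzy counts. He proved that QPL1 is inconsistent on a three-node path, except possibly at five noise levels. He also suggested that consistency might be recovered by changing the scoring.

We keep the scoring and ask about the network instead: *which networks keep their graph under noise?* Disjoint unions of cliques are the obvious candidates. We show that there are many others, and that they obey an exact law relating the size of a separator to the number of parts it separates.

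The closest earlier work is [3]. Pérez and Heitz [11] give a graph that is always valid for a subfield of a MN, but for the noisy copy of a connected network this graph is complete. Geiger and Al-Bashabsheh [2] give sufficient conditions for deterministic functions of a MN to be Markov on the same graph. Blom & al. [1] show that measurement error destroys conditional independencies, assuming that the joint model of true and measured variables is faithful. That assumption excludes the cancellations studied here.

For independent flips, it has been observed that disjoint edges are preserved [7, Lemma G.2] and that an Ising tree becomes complete [4]. Labouriau [6, Section 10.5] finds complete graphs numerically in another tree-based model. Verbitskiy [13] computes the conditional probabilities of a noisy symmetric first-order chain, and Zhang and Gopalakrishnan [14] study approximate Markov properties under noise. We know of no earlier obstruction that covers all finite-range interactions at every noise level, and of no earlier large sparse connected network that is preserved exactly.

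Chapter 2 gives the definitions, and chapter 3 identifies the limit of QPL1. Chapter 4 states the results, and chapter 5 says what remains open. The proofs are in appendix A.

# Chapter 2: Graphical models and noise

## 2.1 Basic definitions and notations

Let $X=(X_j)_{j\in V}$ be variables with values in $\{-1,1\}$. The set $V$ is finite, except when we discuss fields on a lattice.

**Definition 2.1.1** (Blanket)**.** A finite set $M\subseteq V\setminus\{j\}$ is a *blanket* of $j$ in $X$ if $X_j\perp\!\!\!\perp X_B\mid X_M$ for every finite $B$ disjoint from $M\cup\{j\}$. It is *minimal* if no proper subset is a blanket.

By a MN we mean a positive distribution $p$ on $\{-1,1\}^V$ with $V$ finite. We use the following standard facts [5]. Each node has a unique minimal blanket $mb(j)$, and these sets are the neighbourhoods of an undirected graph $G(p)$. Two nodes are adjacent exactly when some monomial in the multilinear expansion of $\log p$ contains both. Separation in $G(p)$ implies conditional independence.

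If conditional independence also implies separation, $G(p)$ is a *perfect map*. Unlike [3], we do not assume this, and we discuss its effect in section 4.2.

An *Ising model* is a MN of the form

$$p(x)\propto\exp\Big(\sum_j h_jx_j+\sum_{i<j}J_{ij}x_ix_j\Big),$$

with arbitrary real fields $h_j$ and couplings $J_{ij}=J_{ji}$. Every MN with a triangle-free graph is an Ising model.

## 2.2 Flipped variables

Let $Z$ be obtained from $X$ by changing the sign of each variable independently with probability $\xi$, and let $p_\xi$ be its distribution. A *level* is a value $\xi\in(0,1/2)$. We write $\rho=1-2\xi$.

A function on $\{-1,1\}^b$ is *homogeneous of degree $k$* if all monomials in its multilinear expansion have degree $k$. The noise operator $T_\rho$ multiplies such a function by $\rho^k$, and $p_\xi=T_\rho p$ (see [8]).

**Definition 2.2.1** (Survival)**.** A MN $p$ *survives* the level $\xi$ if $G(p_\xi)=G(p)$. It is *stable* if it survives all but finitely many levels.

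# Chapter 3: Structure learning problem

In the model of [3], we observe $n$ independent copies of

$$Y_j=\big|(1+X_j)/2-\epsilon_j\big|,\qquad j\in V.$$

The noise variables $\epsilon_j\in[0,1]$ have mean $\xi$ and are independent of each other and of $X$. The QPL1 responsibility of an observation $y$ for a configuration $c\in\{-1,1\}^A$ is

$$w_c(y)=\prod_{v\in A}\frac{1+c_v(2y_v-1)}{2}.\tag{3.1}$$

Fix a node $j$ and a candidate blanket $M$. The fuzzy count $s_{ijl}$ is the sum of (3.1) over the sample, for the configuration with value $i$ at $j$ and value $l$ on $M$. Given fixed prior parameters $\alpha_{ijl}>0$, put $s_{jl}=\sum_is_{ijl}$ and $\alpha_{jl}=\sum_i\alpha_{ijl}$. The local score is

$$\tilde p_j(M)=\prod_l\frac{\Gamma(\alpha_{jl})}{\Gamma(s_{jl}+\alpha_{jl})}\prod_i\frac{\Gamma(s_{ijl}+\alpha_{ijl})}{\Gamma(\alpha_{ijl})}.\tag{3.2}$$

The estimator $\hat G$ maximizes the product of the local scores over all graphs. It is *consistent* if almost surely $\hat G=G(p)$ for all large $n$.

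**Proposition 3.1** (Consistency criterion)**.** *Almost surely $\hat G=G(p_\xi)$ for all large $n$. Hence QPL1 is consistent at level $\xi$ if and only if $p$ survives $\xi$.*

The idea of this reduction is in [3, Lemmas A.2.3 and A.2.6]. We include a proof because our positive results also require control of the fluctuations of the fuzzy counts.

# Chapter 4: Networks that survive noise

## 4.1 A single noise level

The results of this section have no exceptional levels. The first one covers fields with hard constraints, as it does not assume positivity.

**Theorem 4.1.1.** *Let $\xi$ be any level.*

*(i) If a MN survives $\xi$, then any two nodes at distance two have at least two common neighbours.*

*(ii) Let $X$ be a stationary binary field on $\mathbb Z^\nu$. If the origin has a finite blanket in $X$ and a finite blanket in $Z$, then the variables $X_j$ are independent.*

The two blankets in (ii) may differ. In particular, a stationary binary Markov chain of finite order, sent through a binary symmetric channel, is not a Markov chain of any finite order unless the input is iid. Part (i) removes the possible exceptional levels from the example in [3].

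For triangle-free graphs we can list all surviving networks.

**Definition 4.1.2** (Frustrated rectangle)**.** A *frustrated rectangle* is an Ising model on a four-cycle with zero fields, whose couplings in cyclic order satisfy

$$|J_1|=|J_3|,\qquad |J_2|=|J_4|,\qquad J_1J_2J_3J_4<0.$$

**Theorem 4.1.3.** *For a MN with a triangle-free graph, the following are equivalent:*

1. *QPL1 is consistent at some level.*
2. *QPL1 is consistent at every level.*
3. *Every component is a node, an edge or a frustrated rectangle.*

Thus $\hat G$ is inconsistent on the square lattices tested in [3], for all nonzero couplings and at every level.

## 4.2 Stable networks

The number of levels that a network can survive without being stable is bounded by its degree, whatever the number of variables.

**Theorem 4.2.1.** *Let $G(p)$ have maximum degree $\Delta\ge1$. Either $p$ survives at most $\Delta-1$ levels, or it is stable. If it is stable, then $G(p_\xi)\subseteq G(p)$ at every level, and any two disjoint sets of variables with no edge between them are independent.*

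Consequently, a stable network whose graph is a perfect map has complete components. A single level behaves differently. Section A.4 gives, for any prescribed level, a network with a connected non-complete perfect map on which QPL1 is consistent at exactly that level.

Pairwise interactions leave little room for stability, even without the perfect map assumption.

**Theorem 4.2.2.** *In a stable Ising model, each node is adjacent to all but at most one of the other nodes in its component. If a component contains a non-adjacent pair, the fields vanish at all its other nodes.*

The components therefore have at most $\Delta+2$ nodes. The frustrated rectangle attains this bound.

## 4.3 Sparse networks that survive every level

With higher-order interactions, networks of any large-scale shape can survive.

**Definition 4.3.1** (Blow-up)**.** Let $H$ be a finite graph without isolated nodes, with an integer $r_u\ge1$ for each node $u$. The *blow-up* $H[r]$ replaces each $u$ by a block of $2r_u$ nodes. Two nodes are adjacent if they lie in the same block or in blocks that are adjacent in $H$.

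**Theorem 4.3.2.**

*(i) If $\deg_H(u)\le2^{r_u}$ for every $u$, then $H[r]$ is the graph of a MN on which QPL1 is consistent at every level.*

*(ii) In any stable MN, deleting a set $S$ of $2r$ nodes leaves at most $2^r$ components that have a neighbour in $S$.*

*(iii) If $H$ is a tree, then $H[r]$ is the graph of a stable MN if and only if $\deg_H(u)\le 2^{r_u}$ for every $u$.*

For example, two variables per node suffice for paths and cycles, and four suffice for the square lattice. Without noise there is no bound as in (ii), since a single variable can separate any number of parts.

The construction for (i) is explicit. Write the variables of block $u$ as pairs $(x_{u,t},x'_{u,t})$, $t=1,\dots,r_u$. Give the edges $e$ at $u$ distinct labels $\sigma(u,e)\in\{-1,1\}^{r_u}$, and set

$$g_{u,e}=\prod_{t=1}^{r_u}\frac{x_{u,t}+\sigma_t(u,e)\,x'_{u,t}}{2},\qquad p(x)=2^{-|V|}\prod_{e=uv}\big(1+c_e\,g_{u,e}\,g_{v,e}\big),\tag{4.1}$$

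where $0<|c_e|<1$. The products $x_{u,t}x'_{u,t}$ act as an address that selects the one neighbouring block with which $u$ may interact. Noise can change the address. Even so, its only effect on the distribution is to replace $c_e$ by $c_e\rho^{r_u+r_v}$.

On a path, (4.1) can be written as

$$p(x)\propto\prod_m\Big(1+\frac c4\,(x_{2m}+x_{2m+1})(x_{2m+2}-x_{2m+3})\Big).$$

Summing over an end pair removes the end factor, so these distributions define a process on $\mathbb Z$. It is a Markov chain of order three with dependent variables, and it remains one at every level. It is invariant under shifts by two. Stationarity in theorem 4.1.1(ii) therefore cannot be weakened to periodicity.

# Chapter 5: Conclusions

The inconsistency found in [3] extends to every level and every connected triangle-free network on at least three nodes, except the frustrated rectangles. Sparsity alone is not the cause, since every graph has a blow-up that carries a network surviving all levels. Blocks of logarithmic size in the degree suffice, and for trees they are necessary.

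We have not classified all surviving networks. Theorem 4.2.2 does not decide which complete graphs with a nonempty matching removed carry a stable Ising model. We also do not know the smallest possible blocks when $H$ has cycles.

# Appendix A: Proofs

We first prove the consistency criterion and four lemmas, and then combine them to prove the theorems. The last section gives the example mentioned in section 4.2.

## A.1 Consistency criterion

*Proof of proposition 3.1.* The argument is the usual penalized likelihood comparison, as in [10]. Let $\pi_n(c)$ be the sample mean of $w_c$ for $c\in\{-1,1\}^V$. By (3.1), $\pi_n$ is a probability distribution whose marginals are the fuzzy counts divided by $n$. Since $2Y_v-1=X_v(1-2\epsilon_v)$,

$$\mathrm E[w_c(Y)\mid X]=\prod_v\frac{1+\rho c_vX_v}{2}=P(Z=c\mid X).$$

The law of the iterated logarithm gives $\|\pi_n-p_\xi\|^2=O(n^{-1}\log\log n)$ almost surely. In particular, all fuzzy counts are of order $n$. Stirling's formula in (3.2) then gives

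$$\log\tilde p_j(M)=-n\,\mathcal H_n(j\mid M)-2^{|M|-1}\log n+O(1),$$

where $\mathcal H_n$ denotes conditional entropy under $\pi_n$.

Let $M^*$ be the minimal blanket of $j$ under $p_\xi$. If $M\not\supseteq M^*$, then $\mathcal H_n(j\mid M)-\mathcal H_n(j\mid M^*)$ has a positive limit, so $M$ eventually scores below $M^*$.

If $M\supsetneq M^*$, then $\mathcal H_n(j\mid M^*)-\mathcal H_n(j\mid M)$ is a conditional mutual information. As a function of the distribution, it is smooth and non-negative near $p_\xi$ and vanishes at $p_\xi$. It is therefore $O(\|\pi_n-p_\xi\|^2)$. The resulting gain of $O(\log\log n)$ is outweighed by the extra penalty of at least $\frac12\log n$.

Hence the blankets of $G(p_\xi)$ are eventually the unique maximizers of all the local scores. □

## A.2 Lemmas

The first lemma says that only the noise on the conditioning variables matters.

**Lemma A.2.1.** *Let $A,B,S$ be disjoint finite sets. The truth of $Z_A\perp\!\!\!\perp Z_B\mid Z_S$ is unchanged if $Z_A$ is replaced by $X_A$, or $Z_B$ by $X_B$, or both.*

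*Proof.* For each value of $Z_S$, independence means that the matrix of joint probabilities has rank one. The replacements multiply this matrix on the left or on the right by an invertible matrix. □

The second lemma compares a blanket before the noise with a blanket after it. Its first case conditions on clean variables on one side and noisy variables on the other. This reduces the problem to the covariance identity behind weak transitivity for binary variables (see [9]).

**Lemma A.2.2.** *Let $X$ be any binary field, let $\xi$ be a level and let $i\ne j$. Let $M$ be a minimal blanket of $i$ in $X$, and let $M'$ be a minimal blanket of $j$ in $Z$. Then $N=M\cup\{i\}$ and $N'=M'\cup\{j\}$ do not meet in exactly one node.*

*Proof.* Suppose that $N\cap N'=\{v\}$. We use three facts.

(a) Given $X_M$, the variable $X_i$ is independent of any finite collection of variables $X_u,Z_u$ with $u\ne i$. This holds because the flips are independent.

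(b) Given $Z_{M'}$, each of $Z_j$ and $X_j$ is independent of $X_{N\setminus v}$, by lemma A.2.1.

(c) If $v\in M$, then $X_i$ and $X_v$ are dependent given some value $x$ of $X_{M\setminus v}$ of positive probability, since otherwise $M\setminus v$ would be a blanket. Likewise, if $v\in M'$, then $Z_j$ and $Z_v$ are dependent given some value $z$ of $Z_{M'\setminus v}$.

Choose $x$ and $z$ as in (c) where it applies, and otherwise choose any values of positive probability. From now on, condition on

$$X_{M\setminus v}=x,\qquad Z_{M'\setminus v}=z.$$

Every finite configuration of $Z$ has positive probability given $X$. So this event has positive probability, and the conditioning on $Z_{M'\setminus v}$ rules out no value of $X_v$ or $Z_v$.

If $v\in M$, then by (a) and (c) the variable $X_v$ takes both values, and

$$\mathrm E[X_i\mid X_v,Z_v,Z_j]=a+bX_v\quad\text{with } b\ne0.\tag{A.1}$$

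If $v\in M'$, then by (b) and (c) the variables $Z_j$ and $Z_v$ are still dependent.

*Case $v\notin\{i,j\}$.* The flip at $v$ is independent of everything else, so $\mathrm E[Z_j\mid X_v,Z_v]=a'+b'X_v$. Here $b'\neq0$, because $Z_j$ and $Z_v$ are dependent. Together with (A.1), this gives

$$\operatorname{Cov}(X_i,Z_j\mid Z_v)=bb'\operatorname{Var}(X_v\mid Z_v)\ne0,$$

which contradicts (b).

*Case $v=j$.* By (A.1), $X_i$ and $X_j$ are dependent, which contradicts (b).

*Case $v=i$.* By (a), $X_i$ is independent of $Z_j$, and hence so is $Z_i$. This contradicts the dependence of $Z_j$ and $Z_v$. □

The third lemma bounds the number of exceptional levels. It extends the polynomial argument in [3].

**Lemma A.2.3.** *Let $A,B,S$ be disjoint. If $X_A\perp\!\!\!\perp X_B\mid Z_S$ for $|S|+1$ values of $\xi\in[0,1/2)$, then this holds for every $\xi\in[0,1/2]$. In particular, $X_A\perp\!\!\!\perp X_B$.*

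*Proof.* Each probability $P(X_A=x_A,X_B=x_B,Z_S=z)$ is a multilinear polynomial in $\rho z$. Each $2\times2$ minor of the resulting matrix thus has the form $D(\rho z)$, where $D$ has degree at most $2|S|$.

For fixed $z$, the polynomial $\rho\mapsto D(\rho z)$ has $|S|+1$ positive roots. Using the configuration $-z$ shows that their negatives are also roots. So it vanishes identically. At $\rho=0$, the vector $Z_S$ is independent of $X$, which gives the last claim. □

The last lemma is the source of the bound $2^r$. It uses a result of Krotov (see [12, Section 5]): a nonzero homogeneous function $g$ of degree $k$ on $\{-1,1\}^b$ satisfies

$$|\operatorname{supp}g|\ge\max(2^k,2^{b-k}).\tag{A.2}$$

The functions $g_{u,e}$ in (4.1) are among the known extremal cases of this inequality.

**Lemma A.2.4.** *Let $g_1,\dots,g_m$ be nonzero homogeneous functions on $\{-1,1\}^{2r}$ of degrees $k_a\ge1$. Suppose that for every nonempty $I\subseteq\{1,\dots,m\}$, the pointwise product $\prod_{a\in I}g_a$ is zero or homogeneous of degree $k_I=\sum_{a\in I}k_a$. Then $m\le2^r$.*

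*Proof.* Let $n_a=|\operatorname{supp}g_a|$, and define

$$I(x)=\{a:g_a(x)\ne0\},\qquad W(x)=2^r\sum_{a\in I(x)}\frac1{n_a}.$$

Since $\sum_xW(x)=2^rm$, the lemma follows if $W\le1$ everywhere.

Fix $x$, and write $I=I(x)$ and $t=|I|$. We may assume $t\ge1$. The product over $I$ is nonzero, and its support lies in that of each $g_a$ with $a\in I$. Applying (A.2) to the product and to $g_a$ gives

$$n_a\ge\max(2^{k_I},2^{2r-k_a})\ge2^{\,r+\lceil(k_I-k_a)/2\rceil}.\tag{A.3}$$

As $k_I-k_a\ge t-1$, we get $W(x)\le t\,2^{-\lfloor t/2\rfloor}$. This is at most one unless $t\in\{3,5\}$.

Let $t\in\{3,5\}$. If some member of $I$ has degree at least two, then the other $t-1$ members satisfy $k_I-k_a\ge t$. By (A.3),

$$W(x)\le2^{-(t-1)/2}\Big(1+\frac{t-1}{2}\Big)\le1.$$

Otherwise all members of $I$ are linear. Then $t=k_I\le2r$ and $W(x)\le t\,2^{1-r}$. If $t\le2r-3$, this bound is at most $3/4$. Since $t$ is odd, only $t=2r-1$ remains, and in this case we bound $m$ directly.

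Let $\ell=\sum_v\lambda_vx_v$ be a linear member of the family, and let $g_a$ be any other member. The part of degree $k_a-1$ in the multilinear expansion of $\ell g_a$ is $\sum_v\lambda_v\partial_vg_a$. By hypothesis it vanishes. In particular, distinct linear members have orthogonal coefficient vectors.

A nonlinear member, viewed as a multilinear polynomial on $\mathbb R^{2r}$, would therefore be constant along $2r-1$ independent directions. It would be a nonzero multiple of the $k_a$th power of a linear form, and such a power is not multilinear for $k_a\ge2$. So all members are linear and mutually orthogonal, which gives $m\le2r\le2^r$. □

## A.3 Proofs of the theorems

### A.3.1 Proof of theorem 4.1.1

Part (i) is lemma A.2.2 with $M=mb(i)$ and $M'=mb(j)$.

For (ii), choose minimal blankets of the origin in $X$ and in $Z$, and add the origin to them to get $N$ and $N'$. By stationarity, translates of minimal blankets are minimal blankets. We compare extreme points, as one does to show that an invertible Laurent polynomial is a monomial.

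Order $\mathbb Z^\nu$ lexicographically, and put

$$u=\max N\ge0,\qquad u'=\min N'\le0,\qquad j=u-u'.$$

Then $N\cap(j+N')=\{u\}$. Lemma A.2.2 forces $j=0$, so $u=0$. The reversed order gives $\min N=0$. Hence the empty set is a blanket of every node in $X$, and the variables are independent. □

### A.3.2 Proof of theorem 4.1.3

Different components are independent both before and after the flips, so assume that $G(p)$ is connected. A node survives every level, and so does an edge, by lemma A.2.1. Suppose that there are at least three nodes and that $p$ survives $\xi$.

Put $\eta=\frac12\log\frac{1-\xi}{\xi}>0$. Conditioning on $Z_k=z_k$ adds $\eta z_k$ to the field at $k$, as in the random field representation used in [13]. Fix $j$, and let $M=mb(j)$ and $B=V\setminus(M\cup\{j\})$. The nodes of $M$ are pairwise non-adjacent, so their variables can be summed out separately. The log-odds of $X_j$ given $X_B=x$ and $Z_M=z$ equal

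$$2h_j+\sum_{k\in M}\log\frac{\cosh(\psi_k+\eta z_k+J_{jk})}{\cosh(\psi_k+\eta z_k-J_{jk})},\qquad\psi_k=h_k+\sum_{m\in B}J_{km}x_m.\tag{A.4}$$

By lemma A.2.1, this does not depend on $x$. Neither does the difference between its values at $z_k=1$ and $z_k=-1$, which is

$$\log\frac{\cosh2\psi_k+\cosh2(\eta+J_{jk})}{\cosh2\psi_k+\cosh2(\eta-J_{jk})}.$$

Since $\eta J_{jk}\ne0$, this expression is strictly monotone in $|\psi_k|$. Thus $\psi_k^2$ is constant in $x$. Expanding the square shows that $k$ has at most one neighbour besides $j$, and that $h_k=0$ if it has one.

This holds for every edge $jk$, so the graph is a path or a cycle. By theorem 4.1.1(i) and the absence of triangles, it is a four-cycle. All its fields are zero.

Now consider any zero-field model on a four-cycle, and let $i$ be opposite to $j$. The difference between the values of (A.4) at $x_i=1$ and $x_i=-1$ is $2\sum_{k\in M}\operatorname{artanh}K(J_{ik},J_{jk})$, where

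$$K(a,b)=\frac{\sinh2a\,\sinh2b}{\cosh2\eta+\cosh2a\,\cosh2b}.$$

Hence $G(p_\xi)\subseteq G(p)$ if and only if

$$K(J_1,J_2)=-K(J_3,J_4)\quad\text{and}\quad K(J_2,J_3)=-K(J_4,J_1).\tag{A.5}$$

The function $K$ is symmetric and odd in each argument. For positive arguments it is strictly increasing in each. So (A.5) requires $J_1J_2J_3J_4<0$.

If $|J_1|>|J_3|$, the first equation gives $|J_2|<|J_4|$, which contradicts the second. The case $|J_1|<|J_3|$ is symmetric. Thus $|J_1|=|J_3|$, and then $|J_2|=|J_4|$.

Conversely, a frustrated rectangle satisfies (A.5) for every $\eta$, so it gains no edge. Lemma A.2.2, applied to opposite nodes, shows that each node keeps both of its edges or neither. So $G(p_\xi)$ is the four-cycle or the empty graph. The latter would make $p_\xi$, and hence $p$, a product distribution. Thus the rectangle survives every level. □

### A.3.3 Proof of theorem 4.2.1

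Suppose that $p$ survives at least $\Delta$ levels. Fix $j$, and let $S=mb(j)$ and $B=V\setminus(S\cup\{j\})$. By lemma A.2.1, $X_j\perp\!\!\!\perp X_B\mid Z_S$ at these levels. The same holds at $\xi=0$, so by lemma A.2.3 it holds at every level. Another use of lemma A.2.1 gives $G(p_\xi)\subseteq G(p)$.

For each edge $ij$ of $G(p)$, some $2\times2$ table of $p_\xi$ in the coordinates $i,j$ has nonzero determinant at $\xi=0$. The determinant is a polynomial in $\xi$, so the edge disappears at only finitely many levels. Hence $p$ is stable.

Finally, if there is no edge between $A$ and $B$, the remaining nodes separate them in every $G(p_\xi)$. Lemmas A.2.1 and A.2.3 give $X_A\perp\!\!\!\perp X_B$. □

### A.3.4 Proof of theorem 4.2.2

Let $i,j$ be non-adjacent nodes with a nonempty set $C$ of common neighbours. Put $U=V\setminus\{i,j\}$, and let $q$ be the Ising model on $U$ obtained by deleting all terms that involve $i$ or $j$. Write $x^k$ for $x$ with its $k$th sign changed.

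By theorem 4.2.1, no monomial of $\log p_\xi$ contains both $x_i$ and $x_j$. The same is then true of

$$\frac{d}{d\xi}\log p_\xi(x)\Big|_{\xi=0}=\sum_{k\in V}\Big(\frac{p(x^k)}{p(x)}-1\Big).$$

Only the terms with $k\in C$ depend on both $x_i$ and $x_j$. For these,

$$\frac{p(x^k)}{p(x)}=(\cosh2J_{ik}-x_ix_k\sinh2J_{ik})(\cosh2J_{jk}-x_jx_k\sinh2J_{jk})\frac{q(x_U^k)}{q(x_U)}.$$

Put $c_k=\sinh2J_{ik}\sinh2J_{jk}\ne0$. The vanishing of the coefficient of $x_ix_j$ means that

$$\sum_{k\in C}c_k\,q(x^k)=0\qquad\text{for all }x\in\{-1,1\}^U.\tag{A.6}$$

Fix $x_{U\setminus C}$. Summing (A.6) over $x_C$ gives $\sum_kc_k=0$, so $|C|\ge2$. Multiplying by $x_l$ with $l\in C$ before summing then gives

$$-2c_l\sum_{x_C}x_l\,q(x)=0.$$

So all means vanish in the conditional distribution of $q$ on $C$. This distribution is an Ising model with fields

$$\theta_l=h_l+\sum_{m\in U\setminus C}J_{lm}x_m.$$

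Its vector of means is the gradient of the log-partition function, which is even and strictly convex in $\theta$. Therefore $\theta=0$. As $x_{U\setminus C}$ was arbitrary, $h_l=0$ and $J_{lm}=0$ for all $l\in C$ and $m\in U\setminus C$. We have shown:

(∗) Every neighbour of a common neighbour of a non-adjacent pair either belongs to the pair or is itself a common neighbour.

Suppose that $i$ has a neighbour $m\notin C$, and take distinct $k,l\in C$. By (∗), $m$ is adjacent to neither of them. But $i$ is a common neighbour of the non-adjacent pair $m,k$, and $l$ is a neighbour of $i$. Applying (∗) to this pair makes $l$ adjacent to $m$, a contradiction.

The same argument applies to $j$, so $C\cup\{i,j\}$ is a whole component. A node with a non-neighbour in its component has one at distance two, and both claims follow. □

### A.3.5 Proof of theorem 4.3.2

*Part (i).* For $e=uv$, write $g_e=g_{u,e}g_{v,e}$. This function takes values in $\{-1,0,1\}$, so (4.1) is positive.

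The function $g_{u,e}$ is nonzero only when $x_{u,t}x'_{u,t}=\sigma_t(u,e)$ for all $t$. Hence $g_eg_f=0$ whenever distinct edges $e,f$ share a node. Expanding (4.1) gives

$$2^{|V|}p=\sum_{\mathcal M}\prod_{e\in\mathcal M}c_eg_e,\tag{A.7}$$

where $\mathcal M$ runs over the matchings of $H$, including the empty one.

The factors in each term use disjoint sets of variables. The term is therefore homogeneous of degree $\sum_{uv\in\mathcal M}(r_u+r_v)$. It follows that $p$ sums to one, and that $T_\rho p$ is given by (A.7) with $c_e\rho^{r_u+r_v}$ in place of $c_e$. Thus $p_\xi$ is again of the form (4.1).

It remains to show that every distribution of this form has graph exactly $H[r]$. Each factor depends only on a clique of $H[r]$, so there are no further edges. Moreover,

$$\log(1+c_eg_e)=g_e\operatorname{artanh}c_e+\tfrac12g_e^2\log(1-c_e^2),\qquad g_{u,e}^2=\prod_t\frac{1+\sigma_t(u,e)x_{u,t}x'_{u,t}}{2}.$$

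The product of all variables in the blocks $u$ and $v$ thus has a nonzero coefficient in $g_e^2$. It occurs neither in $g_e$ nor in the terms of any other edge. So it occurs in $\log p$, and all edges of $H[r]$ are present.

*Part (ii).* Let $A_1,\dots,A_m$ be the components in question. The vector $X_{A_a}$ is not independent of $X_S$. Otherwise, by the Markov property, it would be independent of all other variables, and no edge would leave $A_a$. So there is a function $\phi_a$ of $X_{A_a}$ with mean zero such that $\mathrm E[\phi_a\mid X_S]$ is not identically zero.

For $I\subseteq\{1,\dots,m\}$, define a function on $\{-1,1\}^S$ by

$$F_I(x)=2^{2r}\,\mathrm E\Big[\mathbf I(X_S=x)\prod_{a\in I}\phi_a\Big].$$

Then $T_\rho F_I$ is the same expression with $Z_S$ in place of $X_S$.

By theorem 4.2.1 and lemma A.2.1, each $X_{A_a}$ is independent of all the others jointly, given $Z_S$, at every level. They are therefore mutually independent given $Z_S$. For nonempty $I$ this yields

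$$(T_\rho F_I)\,(T_\rho F_\emptyset)^{|I|-1}=\prod_{a\in I}T_\rho F_{\{a\}},\qquad0<\rho<1.\tag{A.8}$$

The function $F_{\{a\}}$ is nonzero and has no constant term. Let $g_a$ be its nonzero homogeneous part of lowest degree, and let $k_a\ge1$ be that degree. As $\rho\to0$,

$$T_\rho F_\emptyset=1+O(\rho),\qquad T_\rho F_{\{a\}}=\rho^{k_a}g_a+O(\rho^{k_a+1}).$$

With $k_I=\sum_{a\in I}k_a$, equation (A.8) gives

$$T_\rho F_I=\rho^{k_I}\prod_{a\in I}g_a+O(\rho^{k_I+1}).$$

The coefficient of $\rho^{k_I}$ on the left is the homogeneous part of $F_I$ of degree $k_I$. So $\prod_{a\in I}g_a$ is zero or homogeneous of degree $k_I$, and lemma A.2.4 gives $m\le2^r$.

*Part (iii).* Sufficiency is part (i). If $H$ is a tree, deleting the block of $u$ leaves $\deg_H(u)$ components, each adjacent to that block. Necessity therefore follows from part (ii). □

## A.4 A perfect map that survives exactly one level

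Fix a level $\xi_0$, and put

$$\tau=(1-2\xi_0)^2,\qquad a=0.1,\qquad\beta=1.9-0.08\tau,\qquad\gamma=-0.8+0.19\tau.$$

For small $\delta>0$, let $p=f/16$ on $\{-1,1\}^4$, where

$$f(w)=1+aw_1w_2+\delta w_3(w_1+2w_2)+\delta w_4(\beta w_1+\gamma w_2)+3\delta^2w_3w_4(a\tau+w_1w_2).$$

For each pair $u,v$, write $f=f_0+f_1w_u+f_2w_v+f_3w_uw_v$ and set $D_{uv}=f_0f_3-f_1f_2$. Then $Z_u\perp\!\!\!\perp Z_v\mid Z_S$ if and only if $D_{uv}$ vanishes whenever $w_S\in\{-\rho,\rho\}^S$ and the remaining coordinates are zero.

Up to errors of order $\delta^2$, we have $D_{12}=a$ and

$$D_{13}=\delta(1-2aw_2^2),\quad D_{23}=\delta(2-aw_1^2),\quad D_{14}=\delta(\beta-a\gamma w_2^2),\quad D_{24}=\delta(\gamma-a\beta w_1^2).$$

For small $\delta$, none of these five polynomials vanishes on $[-1,1]^2$. The remaining one is exactly

$$D_{34}=\delta^2\big(3a\tau+3aw_1^2w_2^2-\beta w_1^2-2\gamma w_2^2\big).$$

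It is nonzero at $(0,0)$, $(\pm1,0)$ and $(0,\pm1)$. At $w_1^2=w_2^2=\rho^2$ it equals $3a\delta^2(\rho^2-1)(\rho^2-\tau)$.

Hence the only nontrivial conditional independence of $p$ is $X_3\perp\!\!\!\perp X_4\mid X_1,X_2$. The complete graph without the edge $34$ is a perfect map for $p$, and $p$ survives $\xi_0$ and no other level.

# Bibliography

[1] Blom, T.; A. Klimovskaia; S. Magliacane & J. M. Mooij: An Upper Bound for Random Measurement Error in Causal Discovery. In *arXiv:1810.07973*, 2018.

[2] Geiger, B. C. & A. Al-Bashabsheh: On Functions of Markov Random Fields. In *arXiv:2005.13908*, 2020.

[3] Heikkilä, M.: *Quasi-Pseudolikelihood in Markov network structure learning.* Master's thesis, University of Helsinki, 2016.

[4] Katiyar, A.; V. Shah & C. Caramanis: Robust Estimation of Tree Structured Ising Models. In *arXiv:2006.05601*, 2020.

[5] Koller, D. & N. Friedman: *Probabilistic Graphical Models: Principles and Techniques.* MIT Press, 2009.

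[6] Labouriau, R.: Graphical Models Induced by Irreversible Event Accumulation on Trees. In *arXiv:2610.40127*, 2026.

[7] Nikolakakis, K. E.; D. S. Kalogerias & A. D. Sarwate: Predictive Learning on Hidden Tree-Structured Ising Models. In *arXiv:1812.04700*, 2018.

[8] O'Donnell, R.: *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[9] Pearl, J.: *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[10] Pensar, J.; H. Nyman; J. Niiranen & J. Corander: Marginal Pseudo-Likelihood Learning of Discrete Markov Network Structures. In *Bayesian Analysis*, Vol. 12, No. 4, p.1195-1215, 2017.

[11] Pérez, P. & F. Heitz: Restriction of a Markov random field on a graph and multiresolution statistical image modeling. In *IEEE Transactions on Information Theory*, Vol. 42, No. 1, p.180-190, 1996.

[12] Sotnikova, E. & A. Valyuzhenich: Minimum supports of eigenfunctions of graphs: a survey. In *arXiv:2102.11142*, 2021.

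[13] Verbitskiy, E.: Thermodynamics of the binary symmetric channel. In *Pacific Journal of Mathematics for Industry*, 8:2, 2016.

[14] Zhang, Y. & S. Gopalakrishnan: Conditional Mutual Information and Information-Theoretic Phases of Decohered Gibbs States. In *arXiv:2502.13210*, 2025.
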